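# Worst-Node Overload in Distributed Geographical Load Balancing: Optimal Round Complexity and the Limits of Dual FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed geographical load balancers negotiate prices between mapping nodes and data centers in every slot, and must route interactive traffic when the negotiation time runs out. Convergence is usually certified in a Euclidean norm, but service fails at the most overloaded data center. This paper determines how many communication rounds are needed to control that overload in the per-slot problem of the DGLB algorithm of Chen, Marques, and Giannakis. Costs are strongly convex, every initial price is within $R$ of an optimal one, and the overload of each data center must be at most $\epsilon R$ times its stepsize weight. For small $\epsilon$ and networks of weighted size at most $N$, where $N\ge\epsilon^{-2}$, the optimal worst-case number of rounds is $\Theta(\min\{1/\epsilon,\sqrt{(\log N)/\epsilon}\})$. The upper bound uses a pipeline of anchored proximal steps with $O(\log N)$ real numbers per message. The lower bound holds for all randomized distributed algorithms, with messages of any size. In the same regime, the diagonally weighted FISTA used by DGLB needs $\sqrt N/\epsilon$ rounds in the worst case, up to a polylogarithmic factor. On a binary tree tuned to the round budget, its momentum focuses the price errors of the leaves onto the root. The unaccelerated dual gradient method, in contrast, needs a number of rounds that does not depend on $N$.

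**Index Terms**—Data center, network resource allocation, dual decomposition, accelerated gradient methods, maximum norm, lower bounds

## 1 Introduction

A cloud network can lower its energy bill by sending requests to the data centers (DCs) where power is currently cheap. When these decisions are made by independent mapping nodes (MNs), prices are needed to keep them from all choosing the same DC. The DGLB algorithm of Chen, Marques, and Giannakis [1] uses two kinds of prices. Slow multipliers manage batteries and delay-tolerant workloads (DWs). Fast multipliers balance the interactive workloads (IWs) within each slot, and are computed by a diagonally weighted version of the fast iterative shrinkage-thresholding algorithm (FISTA) [2]. The feasibility guarantee of DGLB takes the fast multipliers to be exact. In practice the iteration is stopped early, and the experiments in [1] show a small violation of the balance constraints. Since IWs cannot wait, it matters how large this violation can be *at a single DC* as the network grows.

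Existing analyses of accelerated dual methods bound the dual gap or a weighted Euclidean norm of the violation [1], [3], [4]. Methods designed to make gradients small are likewise analyzed in Euclidean norms [5], [6]. Passing to the worst of $N$ nodes costs a factor $\sqrt N$, and these analyses do not tell whether the loss is real. A similar factor appears in the margin that Akbari et al. [7] prove sufficient to prevent negative loads in second-order diffusion.

Maximum-norm guarantees come instead from fixed-point theory. After $\ell$ steps, averaging a nonexpansive map gives residual $O(1/\sqrt\ell)$ [8], and Halpern's anchoring gives $O(1/\ell)$ [9], [10]. The latter order is optimal among averaging schemes in general normed spaces [11]; see [12] for recent minimax results. Symmetry allows faster rates for *linear* maps [13], [14], but capacity limits make the present map nonlinear. Distributed load balancing has also been studied with a multiplicative approximation of the maximum load as the goal [15], [16]. That criterion does not exploit strong convexity or good initial prices.

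The present paper finds the optimal order of the worst-node guarantee, and shows how far the solver of [1] is from it. Costs are strongly convex, $\epsilon$ is the normalized overload allowed at each DC, and $N$ is the weighted network size; precise definitions are in Section 2. The contributions are as follows.

C1) We develop a pipelined price update which, together with anchoring, needs $O(\min\{1/\epsilon,\sqrt{\log(N/\epsilon)/\epsilon}\})$ rounds and $O(\log(N/\epsilon))$ numbers per message. Standard regularization [5] gives $O(\log(N/\epsilon)/\sqrt\epsilon)$ rounds with one number per message.

C2) We prove a matching lower bound for all distributed algorithms when $\epsilon$ is small and $N\ge\epsilon^{-2}$. It holds with bounded degrees, quadratic costs, known topology, and unlimited messages.

C3) We show that the factor $\sqrt N$ is real for diagonally weighted FISTA. For every budget $\ell$ above a polylogarithmic threshold, there is a tree instance on which it overloads the root by order $\sqrt N/(\ell\log^{5/2}N)$. This matches the bound implied by [1, Proposition 4] up to the logarithmic factor.

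*Paper Outline.* Section 2 sets up the problem. Section 3 develops the pipelined algorithm, and Section 4 gives the lower bounds. Section 5 concludes. The longer proofs are in the appendices.

## 2 Modeling Preliminaries

### 2.1 The Per-Slot Problem

Fix a slot, its random state, and the slow multipliers. MN $j$ is connected to a set $\mathcal I_j$ of DCs, and DC $i$ to a set $\mathcal J_i$ of MNs. Let $v_{ij}$ be the IW routed from $j$ to $i$. Let $u_i$ be the computing resource that DC $i$ offers to IWs, which is at most its capacity $\bar u_i$. After each node minimizes over its other local variables, problem (25) of [1] becomes

$$
\min_{\mathbf u,\mathbf v}\ \sum_i\phi_i(u_i)+\sum_j\Big[\psi_j\Big(\sum_{i\in\mathcal I_j}v_{ij}\Big)+\sum_{i\in\mathcal I_j}G_{ij}(v_{ij})\Big]
\quad\text{s.t.}\ \sum_{j\in\mathcal J_i}v_{ij}=u_i,\ \forall i. \tag{1}
$$

Here $\phi_i$ is the power cost net of DW revenue, and $G_{ij}$ is the routing cost, defined between zero and the link bandwidth. An MN with demand $V_j$ can pay its users to curtail up to a fraction $\eta$ of it. Its incentive payment net of revenue is

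$$\psi_j(v)=2\kappa_j(V_j-v)^2-U_j(v),\qquad (1-\eta)V_j\le v\le V_j .$$

Let $\mathcal D(\boldsymbol\pi)$ be the dual function of (1), where $\pi_i$ prices the constraint of DC $i$. Given $\boldsymbol\pi$, each node solves its own subproblem. The gradient $\mathbf g:=\nabla\mathcal D$ is the resulting excess demand, $g_i=\sum_jv_{ij}-u_i$. We use three assumptions.

*(as1)* Each $\phi_i$ is closed, proper, and $\sigma_i$-strongly convex. Each $G_{ij}$ is $\sigma_{ij}$-strongly convex, and each $\psi_j$ is convex. The functions $G_{ij}$ and $\psi_j$ are Lipschitz on compact intervals, and every MN can route its minimum demand.

*(as2)* The stepsize weights satisfy $\Lambda_i\ge 1/\sigma_i+\sum_{j\in\mathcal J_i}1/\sigma_{ij}$.

*(as3)* Some maximizer $\boldsymbol\pi^*$ of $\mathcal D$ satisfies $\|\boldsymbol\pi(0)-\boldsymbol\pi^*\|_\infty\le R$, where $\boldsymbol\pi(0)$ is the initial price vector.

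The weights proposed in [1, (36)] are

$$
\Lambda_i=\sum_{j\in\mathcal J_i}\max_{i'\in\mathcal I_j}\Big\{\frac1{\sigma(G^{\rm d}_{i',j})},\frac{2\kappa_j^2}{2\kappa_j+\sigma(U_j)}\Big\}
+\sum_q\frac1{\sigma(U^{\rm w}_{i,q})}
+\max\Big\{\frac1{\sigma(G^{\rm b}_i)},\frac1{\sigma(G^{\rm c}_i)},\frac{M_iD_i^2}{2\underline\alpha^{\rm s}_i\varrho}\Big\}. \tag{2}
$$

Here $\sigma(\cdot)$ is the modulus of strong convexity or concavity. The functions $G^{\rm d},G^{\rm b},G^{\rm c}$ are the distribution, battery, and generator costs, and $U^{\rm w}_{i,q}$ is the revenue of DW class $q$. DC $i$ has $M_i$ servers of capacity $D_i$, so $\bar u_i=M_iD_i$. Its lowest selling price is $\underline\alpha_i^{\rm s}$, and $\varrho$ is the load-dependent share of server power. Following the text of [1], we take the first sum over the MNs connected to DC $i$. With peak server power normalized to one, as in the tests of [1], these weights satisfy (as2).

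Write $\boldsymbol\Lambda:=\operatorname{diag}(\Lambda_i)$ and $\|\mathbf x\|_{\boldsymbol\Lambda}^2:=\sum_i\Lambda_ix_i^2$. The *weighted size* of the network is $\sum_i\Lambda_i/\min_i\Lambda_i$, which is the number of DCs when the weights are equal. Throughout, $N$ is a known integer upper bound on the weighted size, and logarithms are to base two.

### 2.2 Communication and Overload

In one *round*, every DC sends a message to each adjacent MN, and the MNs reply. An $\ell$-round algorithm runs $\ell$ rounds and then sends one last message from the DCs to the MNs. Each MN then commits to a routing that obeys its own demand and bandwidth constraints. The demand $V_j$ is initially known only to MN $j$.

The *overload* of DC $i$ is $\sum_jv_{ij}-\bar u_i$. If the last message is a price $\boldsymbol\pi$ and the MNs respond optimally, the overload is at most $g_i(\boldsymbol\pi)\le\Lambda_i\delta(\boldsymbol\pi)$, where

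$$\delta(\boldsymbol\pi):=\|\boldsymbol\Lambda^{-1}\mathbf g(\boldsymbol\pi)\|_\infty .$$

Our upper bounds control $\delta$. Our lower bounds apply to the overload itself, so they also cover algorithms that do not use prices.

### 2.3 Diagonally Weighted FISTA

Define $\mathbf T(\boldsymbol\pi):=\boldsymbol\pi+\boldsymbol\Lambda^{-1}\mathbf g(\boldsymbol\pi)$. Evaluating $\mathbf T$ takes one round. Starting from $\bar{\boldsymbol\pi}(0)=\boldsymbol\pi(0)$ and $\theta_0=1$, the solver of [1] iterates

$$
\begin{aligned}
\boldsymbol\pi(k+1)&=\mathbf T(\bar{\boldsymbol\pi}(k)),\qquad \theta_{k+1}=\tfrac12\Big(1+\sqrt{1+4\theta_k^2}\Big),\\
\bar{\boldsymbol\pi}(k+1)&=\boldsymbol\pi(k+1)+\frac{\theta_k-1}{\theta_{k+1}}\big(\boldsymbol\pi(k+1)-\boldsymbol\pi(k)\big).
\end{aligned} \tag{3}
$$

We use its standard guarantee [2, Theorem 4.4], [1, Proposition 4]. Let $f$ be concave with maximizer $\mathbf x^*$, and let $\mathbf W$ be positive diagonal. Suppose $\mathbf W^{-1}\nabla f$ is $1$-Lipschitz in $\|\cdot\|_{\mathbf W}$. Then (3), with $\mathbf T$ replaced by $\mathbf x\mapsto\mathbf x+\mathbf W^{-1}\nabla f(\mathbf x)$, satisfies

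$$
f(\mathbf x^*)-f(\mathbf x(\ell))\le\frac{2\|\mathbf x(0)-\mathbf x^*\|_{\mathbf W}^2}{(\ell+1)^2},\qquad \ell\ge1. \tag{4}
$$

## 3 Pipelined Price Updates

### 3.1 Nonexpansiveness in Two Norms

Raising the price of one DC can only push traffic toward the others. Such monotonicity is classical in network flow duals [18]. We need it together with smoothness.

**Lemma 1.** *Under (as1) and (as2), $\mathbf T$ is nonexpansive in both $\|\cdot\|_\infty$ and $\|\cdot\|_{\boldsymbol\Lambda}$. Moreover, $\boldsymbol\Lambda^{-1}\mathbf g$ is $1$-Lipschitz in $\|\cdot\|_{\boldsymbol\Lambda}$.*

**Proof.** See Appendix A. □

Known results then give two baselines.

**Proposition 1.** *Under (as1)–(as3), for $\ell\ge1$:*

*i) FISTA satisfies $\delta(\boldsymbol\pi(\ell))\le2\sqrt N R/(\ell+1)$;*

*ii) the dual gradient method $\boldsymbol\pi(k+1)=\boldsymbol\pi(k)+\frac12\boldsymbol\Lambda^{-1}\mathbf g(\boldsymbol\pi(k))$ satisfies $\delta(\boldsymbol\pi(\ell))\le3R/\sqrt\ell$.*

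**Proof.** Smoothness gives $\mathcal D(\boldsymbol\pi^*)-\mathcal D(\boldsymbol\pi)\ge\frac12\sum_i g_i(\boldsymbol\pi)^2/\Lambda_i$. Combining this with (4) proves i).

For ii), we use [8, Theorem 1]. For a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space, $\ell$ averaging steps with weight $1/2$ leave a residual of at most $2\Delta/\sqrt{\pi\ell}$. Apply this to $\mathbf T$ on the maximum-norm ball of radius $R$ around $\boldsymbol\pi^*$. □

The next lemma is the anchoring bound of Sabach and Shtern [10], in the form we need. Let $\beta_k:=k/(k+2)$.

**Lemma 2.** *Let $\mathbf S$ be nonexpansive in $\|\cdot\|_\infty$, with a fixed point $\boldsymbol\pi^*$ such that $\|\mathbf z^0-\boldsymbol\pi^*\|_\infty\le R$. Set $\mathbf z^k=\mathbf z^0+\beta_k(\mathbf S(\mathbf z^{k-1})-\mathbf z^0)$ for $k\ge1$. Then, for all $k\ge0$,*

$$\|\mathbf S(\mathbf z^k)-\mathbf z^0\|_\infty\le2R,\qquad \|\mathbf S(\mathbf z^k)-\mathbf z^k\|_\infty\le\frac{8R}{k+2}.$$

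**Proof.** See Appendix B. □

Taking $\mathbf S=\mathbf T$ gives $\delta\le\epsilon R$ within $8/\epsilon$ rounds, for any network size.

### 3.2 Distributed Implementation

To go faster, we anchor a proximal map instead of $\mathbf T$, as is done in Euclidean space in [19]. For $\xi>0$, let

$$\mathbf P(\mathbf c):=\arg\max_{\boldsymbol\pi}\Big\{\mathcal D(\boldsymbol\pi)-\frac1{2\xi}\|\boldsymbol\pi-\mathbf c\|_{\boldsymbol\Lambda}^2\Big\}.$$

After $s$ exact anchored steps, $\delta$ is $O(R/(\xi s))$. Computing one step accurately at every DC takes FISTA about $\sqrt\xi\log N$ rounds. Running the steps one after another would pay this logarithm $s$ times.

Algorithm 1 runs all $s$ steps at once, each fed by the unfinished output of its predecessor. This is in the spirit of parallel-in-time integration [20], and the cost becomes about $\sqrt\xi\,(s+\log N)$. Write $s_0:=\lceil\log(\sqrt N/\epsilon)\rceil$.

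**Algorithm 1.** Pipelined Anchored Price Updates

1. **Initialize** $\xi=16/(s\epsilon)$, $m=\lfloor16\sqrt{1+\xi}\rfloor$, and $\boldsymbol\pi^0=\dots=\boldsymbol\pi^{s-1}=\boldsymbol\pi(0)$.
2. **Repeat** steps 3 and 4 for $2s+s_0$ epochs.
3. **Freeze the centers.** Set $\mathbf c^0=\boldsymbol\pi(0)$ and $\mathbf c^k=\boldsymbol\pi(0)+\beta_k(\boldsymbol\pi^{k-1}-\boldsymbol\pi(0))$ for $1\le k<s$.
4. **Update all lanes in parallel.** For each $k$, start (3) afresh from $\boldsymbol\pi^k$, with $\mathbf T$ replaced by $(\mathbf c^k+\xi\mathbf T)/(1+\xi)$. Run $m$ iterations and store the last main iterate in $\boldsymbol\pi^k$.
5. **Output** $\boldsymbol\pi^{s-1}$.

Step 3 is local to each DC. In each round of step 4, a DC sends $s$ prices and every MN returns $s$ flows per link. The subproblems are those already solved in DGLB, and $R$ need not be known.

**Theorem 1.** *Assume (as1)–(as3), and let $\epsilon\in(0,1)$ and $s\ge1$. Algorithm 1 returns a price with $\delta\le\epsilon R$ in at most*

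$$16\,(2s+s_0)\sqrt{1+16/(s\epsilon)}$$

*rounds. Consequently, $\delta\le\epsilon R$ can be reached in $\min\{8/\epsilon,\ 200\sqrt{s_0/\epsilon}\}$ rounds, with at most $s_0$ real numbers per message.*

**Proof.** See Appendix C. □

The case $s=1$ is the regularization method of [5]. Taking $s=s_0$ saves a factor of order $\sqrt{s_0}$ when $s_0\epsilon\le1$. The next section shows that no further saving is possible for small $\epsilon$ and $N\ge\epsilon^{-2}$.

## 4 Performance Limits

### 4.1 A Family of Fully Loaded Networks

Both lower bounds use the following instances of the model in [1].

**Lemma 3.** *Let $\Gamma$ be a graph of maximum degree at most three, with Laplacian $\mathbf L$. Fix $\gamma\in(0,1]$ and $K>0$, and put $\Pi:=17K+1$. Let $\mathbf b$ and $\boldsymbol\zeta$ have entries in $[-K,K]$. There is an instance with quadratic costs and no DWs that has one DC per vertex, one shared MN per edge, and one private MN per DC, such that:*

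*i) (as1) and (as2) hold, and (2) gives $\Lambda_i=10$ for all $i$;*

*ii) at every price $\Pi\mathbf 1+\mathbf x$ with $\|\mathbf x\|_\infty\le K$, all DCs offer their full capacity, and*

$$\mathbf g(\Pi\mathbf 1+\mathbf x)=\mathbf b-\gamma\mathbf L\mathbf x+[\boldsymbol\zeta-\mathbf x]^+; \tag{5}$$

*iii) every routing that obeys the MN constraints has overloads summing to at least $\sum_ib_i$;*

*iv) $b_i$ affects only the demand of the private MN of DC $i$.*

**Proof.** See Appendix D. □

By ii), the overload of DC $i$ equals $g_i$ in this price range. The last term of (5) comes from the incentive payments. When $x_i$ falls below $\zeta_i$, the private MN lowers its incentive and its users release curtailed demand.

### 4.2 Arbitrary Distributed Algorithms

**Theorem 2.** *Let $N\ge2^{28}$, $1\le\ell\le\sqrt N$, and $R>0$. There is a finite family of instances from Lemma 3, on one network with at most $N$ DCs, that differ only in the IW demands and satisfy (as3) with a common $\boldsymbol\pi(0)$. For every $\ell$-round algorithm, possibly randomized, some DC in some instance of the family has expected overload at least*

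$$\frac R{216}\min\Big\{\frac1\ell,\ \frac{\log N}{\ell^2}\Big\}.$$

*This holds even if messages are unlimited and all data other than the demands are public.*

**Proof.** See Appendix E. □

The proof uses indistinguishability on graphs of large girth, a standard technique in distributed computing [17]. A small excess demand at every DC cannot be served. The same excess on a single ball can be drained through the boundary of the ball, using only small price differences. The center of the ball cannot tell the two situations apart.

### 4.3 Diagonally Weighted FISTA

**Theorem 3.** *There are absolute constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, $n=2^{d+1}-1$, $\ell\ge Cd^{9/2}$, and $R>0$. There is an instance from Lemma 3, depending on $\ell$, on the complete binary tree with $n$ DCs, such that:*

*i) $\boldsymbol\pi(0)$ differs from an optimal price only at the leaves, and there by $R$;*

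*ii) under (3) with the weights (2), the routing induced by $\boldsymbol\pi(\ell)$ overloads the root by at least*

$$\frac{cR\sqrt n}{\ell\,d^{5/2}} .$$

*The same bound holds for the routing induced by $\bar{\boldsymbol\pi}(\ell-1)$.*

**Proof.** See Appendix F. □

Momentum makes price errors travel as waves. A wave launched from the leaves keeps a polylogarithmic fraction of its Euclidean norm while it converges on the root. There its amplitude reaches $\sqrt nR$, up to logarithmic factors. The root price dips below the curtailment threshold, and the released IWs arrive at a DC that is already full.

### 4.4 Round Complexity

Call an algorithm *$\epsilon$-accurate* if the expected overload of every DC $i$ is at most $\epsilon R\Lambda_i$, on all instances of weighted size at most $N$ that satisfy (as1)–(as3). The main result follows.

**Corollary 1.** *There is an absolute constant $\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-2}$.*

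*i) The least number of rounds of an $\epsilon$-accurate algorithm is*

$$\Theta\Big(\min\Big\{\frac1\epsilon,\ \sqrt{\frac{\log N}{\epsilon}}\Big\}\Big).$$

*ii) The least budget for which FISTA is $\epsilon$-accurate lies between $\Omega\big(\sqrt N/(\epsilon\log^{5/2}N)\big)$ and $2\sqrt N/\epsilon$.*

**Proof.** The upper bounds follow from Theorem 1, where $s_0=O(\log N)$, and from Proposition 1.

Suppose an $\ell$-round algorithm is $\epsilon$-accurate. If $\ell>1/\epsilon$, the lower bound in i) holds. Otherwise apply Theorem 2 with $\ell':=\max\{\ell,1\}\le\sqrt N$. It gives $\min\{1/\ell',(\log N)/\ell'^2\}\le2160\epsilon$. For small $\epsilon_0$ this forces $\ell'>1$, so $\ell'=\ell$, and i) follows.

For ii), let $d$ be the largest depth with $2^{d+1}-1\le N$. By i), any accurate budget $\ell$ exceeds any prescribed absolute constant once $\epsilon_0$ is small. If $\ell<Cd^{9/2}$, apply Theorem 3 at depth $d'=\lfloor(\ell/C)^{2/9}\rfloor\le d$. The overload is then $\Omega(R\,2^{d'/2}/d'^7)$, which exceeds $10R$, a contradiction. Hence $\ell\ge Cd^{9/2}$, and Theorem 3 at depth $d$ gives the claim. □

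Table 1 collects the bounds. For fixed small $\epsilon$ and large $N$, FISTA is slower in the worst case than the dual gradient method that it was meant to accelerate.

**TABLE 1.** Rounds needed for $\epsilon$-accuracy when $\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-2}$

| Method | Rounds | Numbers per message |
|---|---|---|
| Weighted FISTA [1] | $\sqrt N/\epsilon$, up to a factor $O(\log^{5/2}N)$ | $1$ |
| Weighted dual gradient | $O(1/\epsilon^2)$ | $1$ |
| Anchoring | $O(1/\epsilon)$ | $1$ |
| Regularization ($s=1$) | $O((\log N)/\sqrt\epsilon)$ | $1$ |
| Algorithm 1 ($s=s_0\le1/\epsilon$) | $O(\sqrt{(\log N)/\epsilon})$ | $O(\log N)$ |
| Any algorithm | $\Omega(\min\{1/\epsilon,\sqrt{(\log N)/\epsilon}\})$ | unlimited |

**Remark 1.** These are worst-case results for large networks, and the constants are not optimized. In the hard instances every DC is full at the optimum, and the tree of Theorem 3 has weak links, with $\gamma=O(d^2/\ell^2)$. The results do not conflict with the four-DC experiments of [1], or with its guarantees for exact fast multipliers.

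## 5 Conclusion

This paper studied the overload of the worst DC when price negotiation is stopped early. Under strong convexity and bounded initial price errors, the optimal number of rounds was found up to constant factors, for small tolerances and large networks. Diagonally weighted FISTA misses this optimum by a power of the network size. Anchoring and pipelining attain it using the same local subproblems. Whether the optimal order can be attained with one price per message, when $\log N\ll1/\epsilon$, remains open.

## Appendix A: Proof of Lemma 1

Fix two price vectors, and let $\Delta$ denote the difference of a quantity between them. The response of DC $i$ is nondecreasing and $1/\sigma_i$-Lipschitz in $\pi_i$. Hence $\Delta u_i=a_i\Delta\pi_i$ for some $a_i\in[0,1/\sigma_i]$.

The constraints of MN $j$ are polyhedral and its costs are Lipschitz. Its optimality conditions therefore provide a scalar $\nu_j$ with

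$$-\nu_j\in\partial\psi_j\Big(\sum_iv_{ij}\Big),\qquad \nu_j-\pi_i\in\partial G_{ij}(v_{ij}),\quad i\in\mathcal I_j .$$

The subdifferentials include the normal cones of the domains. The second condition gives $\Delta v_{ij}=a_{ij}(\Delta\nu_j-\Delta\pi_i)$ with $a_{ij}\in[0,1/\sigma_{ij}]$. The first gives $\Delta\nu_j\sum_i\Delta v_{ij}\le0$.

Let $\mathbf a_j=(a_{ij})_i$, padded with zeros, and let $A_j=\sum_ia_{ij}$. If $A_j=0$, the flows of MN $j$ do not change, and we set $\mathbf H_j=\mathbf 0$. Otherwise $\Delta\nu_j(A_j\Delta\nu_j-\mathbf a_j^\top\Delta\boldsymbol\pi)\le0$, so $\Delta\nu_j=\vartheta_j\mathbf a_j^\top\Delta\boldsymbol\pi/A_j$ for some $\vartheta_j\in[0,1]$. The flows then change by $-\mathbf H_j\Delta\boldsymbol\pi$, where

$$\mathbf H_j=\operatorname{diag}(\mathbf a_j)-\vartheta_j\mathbf a_j\mathbf a_j^\top/A_j .$$

This matrix has nonpositive off-diagonal entries and nonnegative row sums. By Cauchy–Schwarz, $\mathbf 0\preceq\mathbf H_j\preceq\operatorname{diag}(\mathbf a_j)$.

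Thus $\Delta\mathbf g=-\mathbf H\Delta\boldsymbol\pi$ with $\mathbf H=\operatorname{diag}(a_i)+\sum_j\mathbf H_j$. By (as2), $\mathbf 0\preceq\mathbf H\preceq\boldsymbol\Lambda$, which proves both claims about $\|\cdot\|_{\boldsymbol\Lambda}$. Also, $\mathbf I-\boldsymbol\Lambda^{-1}\mathbf H$ has nonnegative entries and row sums at most one, which proves the claim about $\|\cdot\|_\infty$. □

## Appendix B: Proof of Lemma 2

Translate so that $\mathbf z^0=\mathbf 0$. By induction, $\mathbf z^k$ and $\mathbf S(\mathbf z^k)$ lie within $R$ of $\boldsymbol\pi^*$, so $\|\mathbf S(\mathbf z^k)\|_\infty\le2R$.

Put $\Delta_k=\|\mathbf z^{k+1}-\mathbf z^k\|_\infty$. Then $\Delta_0\le2R/3$, and

$$\Delta_k\le\beta_k\Delta_{k-1}+2R(\beta_{k+1}-\beta_k)=\frac{k\,\Delta_{k-1}}{k+2}+\frac{4R}{(k+2)(k+3)} .$$

Induction gives $\Delta_k\le4R/(k+2)$. Finally,

$$\|\mathbf S(\mathbf z^k)-\mathbf z^k\|_\infty\le\Delta_k+2R(1-\beta_{k+1})\le\frac{8R}{k+2}.\qquad\square$$

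## Appendix C: Proof of Theorem 1

Translate so that $\boldsymbol\pi(0)=\mathbf 0$.

*Exact steps.* The optimality condition for $\mathbf P(\mathbf c)$ can be written as

$$\mathbf P(\mathbf c)-\mathbf c=\xi\boldsymbol\Lambda^{-1}\mathbf g(\mathbf P(\mathbf c)),\quad\text{or}\quad(1+\xi)\mathbf P(\mathbf c)=\mathbf c+\xi\mathbf T(\mathbf P(\mathbf c)).$$

By the second form and Lemma 1, $\mathbf P$ is nonexpansive in both norms. It also fixes $\boldsymbol\pi^*$. Define $\mathbf y^{-1}=\mathbf 0$ and $\mathbf y^k=\mathbf P(\beta_k\mathbf y^{k-1})$. Lemma 2 with $\mathbf S=\mathbf P$, and the first form above, give

$$\|\mathbf y^k\|_\infty\le2R,\qquad \delta(\mathbf y^{s-1})\le\frac{8R}{\xi(s+1)}\le\frac{\epsilon R}2. \tag{6}$$

*One epoch.* Step 4 is FISTA for the objective defining $\mathbf P(\mathbf c^k)$, with $\mathbf W=(1+1/\xi)\boldsymbol\Lambda$. This objective is $1/\xi$-strongly concave in $\|\cdot\|_{\boldsymbol\Lambda}$. By (4), the epoch multiplies the distance to $\mathbf P(\mathbf c^k)$ by at most $2\sqrt{1+\xi}/(m+1)\le1/8$.

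Let $e_k=\|\boldsymbol\pi^k-\mathbf y^k\|_{\boldsymbol\Lambda}$ before the epoch, with $e_{-1}=0$. Since $\|\mathbf P(\mathbf c^k)-\mathbf y^k\|_{\boldsymbol\Lambda}\le e_{k-1}$, the error after the epoch satisfies

$$e_k'\le\tfrac18(e_k+e_{k-1})+e_{k-1}=\tfrac18e_k+\tfrac98e_{k-1}. \tag{7}$$

*All epochs.* Initially $e_k\le E:=2R\sqrt{\sum_i\Lambda_i}$, by (6). Because $\frac18+\frac98\cdot\frac13=\frac12$, induction with (7) shows that $e_k\le3^k2^{-r}E$ after $r$ epochs. For $r=2s+s_0$, Lemma 1 gives

$$\delta(\boldsymbol\pi^{s-1})\le\delta(\mathbf y^{s-1})+\frac{e_{s-1}}{\sqrt{\min_i\Lambda_i}}
\le\frac{\epsilon R}2+2R\sqrt N\,\frac{3^{s-1}}{4^s}\,2^{-s_0}\le\epsilon R .$$

The number of rounds is $(2s+s_0)m$, as claimed.

If $s_0\epsilon\le1$, the choice $s=s_0$ uses at most $48\sqrt{17s_0/\epsilon}\le200\sqrt{s_0/\epsilon}$ rounds. Anchoring $\mathbf T$ always suffices with $8/\epsilon$ rounds, and $8/\epsilon\le8\sqrt{s_0/\epsilon}$ if $s_0\epsilon>1$. □

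## Appendix D: Proof of Lemma 3

Take $\eta=1/2$, and give every link bandwidth $8K$. Let the price be $\Pi\mathbf 1+\mathbf x$ with $\|\mathbf x\|_\infty\le K$, so that $\pi_i\ge16K+1$.

*Data centers.* DC $i$ has capacity $\bar u_i=3K+2K\deg(i)\le9K$, unit peak server power, and no cooling overhead. Its purchase and selling prices both equal $\alpha_i$, so the battery and generator decisions decouple from the load. Up to a constant, $\phi_i(u)=u^2/(2\chi_i)$ on $[0,\bar u_i]$, where $\chi_i=M_iD_i^2/(2\alpha_i\varrho)$. Choose $\alpha_i$ so that $\chi_i=8-2\gamma\deg(i)\ge2$. Choose quadratic battery and generator costs with modulus one. The response is $u_i=\min\{\chi_i\pi_i,\bar u_i\}=\bar u_i$.

*Shared MNs.* The MN of edge $\{i,i'\}$ has demand $8K$, coefficient $\kappa_j=\gamma$, revenue $U_j(v)=v$, and cost $v^2/(4\gamma)$ on each link. Consider the flows

$$v_{ij}=2K-\gamma(x_i-x_{i'}),\qquad v_{i'j}=2K-\gamma(x_{i'}-x_i).$$

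They lie in $[0,4K]$ and sum to the minimum demand $4K$. They equalize the marginal costs $\pi_i+v_{ij}/(2\gamma)$ of the two links. That common value is at least $16K+1\ge-\psi_j'(4K)$, so serving more is not profitable. These flows are therefore optimal.

*Private MNs.* The private MN of DC $i$ has demand $2(3K+b_i)$, coefficient $\kappa_j=1/8$, revenue $(\Pi+\zeta_i)v$, and link cost $v^2/4$. Its unconstrained response is $3K+b_i+\zeta_i-x_i$. Since $\zeta_i-x_i\le2K\le3K+b_i$, its constrained response is $3K+b_i+[\zeta_i-x_i]^+$.

Adding the flows proves ii). In (2), each shared MN contributes $2\gamma$, the private MN contributes $2$, and the DC contributes $\chi_i$. The total is $10$, and (as2) holds with equality, which proves i). The minimum demands sum to $\sum_i(\bar u_i+b_i)$, which proves iii). Claim iv) is immediate. □

## Appendix E: Proof of Theorem 2

*The network.* By the Erdős–Sachs theorem [22], for every $G\ge3$ there is a cubic graph with girth at least $G$ and at most $2^{G+1}$ vertices. Take

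$$G=\lfloor(\log N)/4\rfloor\ge7,\qquad m=\lceil7\ell/G\rceil\le\ell .$$

Form $\Gamma$ by replacing each edge with a path of $m$ edges. Then $\Gamma$ has girth at least $7\ell$, and at most $3m2^G\le3N^{3/4}\le N$ vertices.

Apply Lemma 3 with $\gamma=1$, $K=3R$, and $\boldsymbol\zeta=-K\mathbf 1$. Set $\boldsymbol\pi(0)=\Pi\mathbf 1$ and $b_*:=R/(6m\ell)$.

*A feasible instance for each DC.* Fix a DC $o$, and a degree-three vertex $o'$ within distance $m$ of it. Because of the girth, a vertex at distance $r$ from $o'$, with $1\le r\le\ell+m$, has exactly one neighbor at distance $r-1$. Its other neighbors are at distance $r+1$. There are two of them if $m$ divides $r$, and one otherwise.

Define $f_0=1/3$ and

$$f_r=\begin{cases}(f_{r-1}+1)/2,& m\mid r,\\ f_{r-1}+1,&\text{otherwise.}\end{cases}$$

Induction gives $f_r\le m$ at multiples of $m$, and hence $f_r\le2m$ for all $r$.

Let $\mathbf y$ equal $\sum_{k=r}^{\ell+m}f_k$ at distance $r\le\ell+m$ from $o'$, and zero elsewhere. The recursion says exactly that $(\mathbf L\mathbf y)_i=1$ within distance $\ell+m$ of $o'$. Also,

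$$0\le y_i\le2m(\ell+m+1)\le6m\ell .$$

Put $\mathbf x^o=b_*\mathbf y$ and $\mathbf b^o=\mathbf L\mathbf x^o$. The entries of $\mathbf x^o$ lie in $[0,R]$, and those of $\mathbf b^o$ lie in $[-K,K]$. By (5), the instance with $\mathbf b=\mathbf b^o$ has $\mathbf g(\Pi\mathbf 1+\mathbf x^o)=\mathbf 0$. It is therefore feasible and satisfies (as3). Moreover, $b_i^o=b_*$ for all $i$ within distance $\ell$ of $o$. These instances, one for each $o$, form the family.

*Indistinguishability.* Information about $b_i$ starts at the private MN of DC $i$. It reaches DC $i$ in the first round, and advances at most one edge of $\Gamma$ in each later round. After the last message, it can affect only the flows into DCs within distance $\ell$ of $i$.

Now run the algorithm on the reference instance $\mathbf b=b_*\mathbf 1$. For every $o$, the flows into $o$ have the same distribution here as under $\mathbf b^o$. In particular, every MN still obeys its own constraints. By Lemma 3 iii), some DC $o$ has expected overload at least $b_*$ in the reference instance. It has the same expected overload in the feasible instance $\mathbf b^o$.

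Finally, $G\ge(\log N)/5$ gives $m\le36\max\{1,\ell/\log N\}$. Substituting this in $b_*$ proves the bound. □

## Appendix F: Proof of Theorem 3

All implied constants in this appendix are absolute, and an unsubscripted $\pi$ is the usual constant. Let $J_0,J_1$ be the Bessel functions, and put $B(\tau):=2J_1(\tau)/\tau$ with $B(0)=1$. We use the following standard facts [23]:

- $J_0'=-J_1$ and $(\tau J_1)'=\tau J_0$;
- $|J_0|\le1$, $|J_0''|\le1$, and $|J_1(\tau)|\le\min\{1,\tau/2\}$ for $\tau\ge0$;
- $B(\tau)=\sum_{r\ge0}(-\tau^2/4)^r/(r!(r+1)!)$;
- $B(\tau)=\sqrt{8/\pi}\,\tau^{-3/2}\big[\cos(\tau-3\pi/4)+O(1/\tau)\big]$ for $\tau\ge1$.

### F.1 FISTA on a Single Mode

Let $p_k(\lambda)$ and $q_k(\lambda)$ be the main and extrapolated iterates of (3) for the scalar map $x\mapsto(1-\lambda)x$, started at one. They are polynomials in $\lambda$.

Set $\theta_{-1}=0$, $t_k=2\theta_{k-1}$, and $r_k=\theta_{k-1}/\theta_k$. The identity $\theta_k^2-\theta_k=\theta_{k-1}^2$ gives

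$$t_{k+1}-t_k=\frac2{1+r_k}\in[1,2],\qquad k\le t_k\le2k .$$

The function $B$ is known to describe the continuous-time limit of Nesterov's method [21]. We need an error bound for each individual step.

**Lemma 4.** *For $\lambda\in[0,1]$ and $k\ge0$, we have $|p_k|,|q_k|\le1$ and $|q_k-p_{k+1}|\le\lambda$. Moreover, $e_k:=p_k(\lambda)-B(\sqrt\lambda\,t_k)$ satisfies $|e_{k+1}-e_k|=O(\lambda)$.*

**Proof.** The case $\lambda=0$ is trivial, so let $h=\sqrt\lambda>0$. Define $z_0=1$, $z_{k+1}=\theta_kp_{k+1}-(\theta_k-1)p_k$, and $a_k=h\theta_{k-1}p_k$. Then $q_k=(1-1/\theta_k)p_k+z_k/\theta_k$, and $p_{k+1}=(1-h^2)q_k$ becomes

$$z_{k+1}=(1-h^2)z_k-hr_ka_k,\qquad a_{k+1}=r_ka_k+hz_{k+1}. \tag{8}$$

With $\varkappa=\sqrt{1-h^2}$, the map $(a_k,z_k)\mapsto(a_{k+1},z_{k+1})$ has matrix

$$\begin{pmatrix}\varkappa&0\\0&1\end{pmatrix}\begin{pmatrix}\varkappa&h\\-h&\varkappa\end{pmatrix}\begin{pmatrix}r_k&0\\0&\varkappa\end{pmatrix},$$

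whose Euclidean norm is at most one. Since $(a_0,z_0)=(0,1)$, we get $|z_k|\le1$. The values $p_k,q_k$ are convex combinations of the $z$'s, and $q_k-p_{k+1}=\lambda q_k$. This proves the first claims.

Let $\tau_k=ht_k$, and let $m_k$ be the mean of $J_0$ on $[\tau_k,\tau_{k+1}]$ with weight $\tau$. Since $\tau_{k+1}^2-\tau_k^2=2h\tau_{k+1}$, integrating $(\tau J_1)'=\tau J_0$ gives

$$J_1(\tau_{k+1})=r_kJ_1(\tau_k)+hm_k. \tag{9}$$

The two bounds on $J_1$ give

$$|m_k-J_0(\tau_{k+1})|\le\min\{2h,\ 2(k+1)h^2\}. \tag{10}$$

Next, $0\le\tau_{k+1}-\tau_k-hr_k\le2h(1-r_k)\le2h/\theta_k$, and $|J_1(\tau_k)|\le h\theta_k$. Taylor's formula therefore yields

$$J_0(\tau_{k+1})=(1-h^2)J_0(\tau_k)-hr_kJ_1(\tau_k)+O(h^2).$$

Together with (9) and (10), this shows that $(J_1(\tau_k),J_0(\tau_k))$ satisfies (8) up to an error $O(h^2)$ per step. It also starts at $(0,1)$. Since the step matrices have norm at most one, $z_k-J_0(\tau_k)=O(kh^2)$. By (10), $z_{k+1}-m_k=O((k+1)h^2)$.

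Equation (9) can be rewritten as $B(\tau_{k+1})=(1-1/\theta_k)B(\tau_k)+m_k/\theta_k$. The sequence $p_k$ obeys the same recursion with $z_{k+1}$ in place of $m_k$. Hence

$$e_{k+1}=(1-1/\theta_k)e_k+(z_{k+1}-m_k)/\theta_k,\qquad e_0=0 .$$

This first gives $e_k=O(kh^2)$. Since $\theta_k\ge(k+1)/2$, it then gives $e_{k+1}-e_k=O(h^2)$. □

### F.2 Focusing on the Binary Tree

Let $\mathbf L$ be the Laplacian of the complete binary tree of depth $d$, with root $o$. Let $\mathbf 1_{\rm leaf}$ be the indicator vector of the leaves.

**Lemma 5.** *For all sufficiently large $d$, there are $\lambda_0,\dots,\lambda_d\in[0,6]$ and reals $w_0,\dots,w_d$ with $\sum_j|w_j|=O(\sqrt n)$ such that:*

*i) $(f(\mathbf L)\mathbf 1_{\rm leaf})_o=\sum_jw_jf(\lambda_j)$ for every polynomial $f$;*

*ii) for $F(t):=\sum_jw_jB(\sqrt{\lambda_j}\,t)$, there are a sign $\varsigma$, a time $t_*=\Theta(d)$, and a slope $\alpha=\Omega(\sqrt n\,d^{-7/2})$ with*

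$$\varsigma\big(F(t_*)-F(t)\big)\ge\alpha(t_*-t),\qquad0\le t\le t_* .$$

**Proof.** *The spectrum.* On vectors that depend only on depth, $\mathbf L$ acts as a tridiagonal matrix $\mathbf M$ indexed by $0,\dots,d$. Its diagonal is $(2,3,\dots,3,1)$, its superdiagonal entries are $-2$, and its subdiagonal entries are $-1$.

The matrix $\mathbf M$ annihilates constants. On successive differences it acts as the $d\times d$ Toeplitz matrix with rows $(-1,3,-2)$. Its eigenvalues are therefore $\lambda_0=0$ and

$$\lambda_j=3-2\sqrt2\cos\varphi_j,\qquad \varphi_j=\frac{j\pi}{d+1},\qquad1\le j\le d .$$

The $(0,d)$ entry of any monic polynomial of degree $d$ in $\mathbf M$ is $(-2)^d$. Lagrange interpolation thus proves i), with $w_j=(-2)^d/\prod_{k\ne j}(\lambda_j-\lambda_k)$.

We have $\prod_{k\ge1}(\lambda_k-z)=2^{d/2}\mathsf U_d\big((3-z)/(2\sqrt2)\big)$, where $\mathsf U_d$ is the Chebyshev polynomial of the second kind. At $z=0$ this equals $n$. Also, $|\mathsf U_d'(\cos\varphi_j)|=(d+1)/\sin^2\varphi_j$. It follows that

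$$|w_0|=\frac{2^d}n\le1,\qquad |w_j|=\frac{2^{d/2}\cdot2\sqrt2\,\sin^2\varphi_j}{(d+1)\lambda_j}=O\Big(\frac{\sqrt n}d\Big),\quad j\ge1 .$$

Put $\omega_j=\sqrt{\lambda_j}$ and $j_*=\lceil d/2\rceil$. For $j\ge1$, the $\omega_j$ lie in $[\sqrt2-1,\sqrt2+1]$. Since $\varphi_{j_*}\in[\pi/3,\pi/2]$,

$$|w_{j_*}|=\Omega(\sqrt n/d),\qquad|\omega_j-\omega_{j_*}|=\Omega(|j-j_*|/d),\quad j\ge1 .$$

*The root amplitude is large.* Let $S=Ad$, where $A\ge3$ is a constant chosen below. Let $W(t)=S^{-1}[1-|t-2S|/S]^+$. This is a probability density on $[S,3S]$, and $|\int W(t)e^{\mathrm i\omega t}dt|\le4/(\omega S)^2$. Consider

$$Q=\int W(t)\,t^{3/2}F(t)\cos(\omega_{j_*}t-3\pi/4)\,dt .$$

Insert the asymptotic formula for $B$ in the terms with $j\ge1$. The contributions to $Q$ are as follows, with constants independent of $A$.

- The leading part of term $j_*$ gives $\sqrt{8/\pi}\,w_{j_*}\omega_{j_*}^{-3/2}\big(\tfrac12+O(S^{-2})\big)$.
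- The leading parts of the other terms give $O(\sqrt n/d)\sum_{j\ne j_*}\big[d^2/(S^2(j-j_*)^2)+S^{-2}\big]=O(\sqrt n/(A^2d))$.
- The remainders give $O(\sqrt n/S)=O(\sqrt n/(Ad))$.
- The term $j=0$ gives $O(S^{3/2})$.

Fix $A$ large enough, and then take $d$ large enough. We obtain $|Q|=\Omega(\sqrt n/d)$, and hence

$$F_{\max}:=\max_{0\le t\le3S}|F(t)|=\Omega(\sqrt n\,d^{-5/2}).$$

*The root is quiet at first.* By i), $\sum_jw_j\lambda_j^r=(\mathbf M^r)_{0,d}$. This is zero for $r<d$, and at most $6^r$ in magnitude otherwise. For $0\le t\le d/5$, the power series of $B$ gives

$$|F(t)|\le\sum_{r\ge d}\frac{(3t^2/2)^r}{(r!)^2}\le\sum_{r\ge d}\Big(\frac{3e^2}{50}\Big)^r\le1 .$$

*Choice of $t_*$.* Choose $\varsigma$ so that $\varsigma F$ attains $F_{\max}$ on $[0,3S]$, and set $\alpha=F_{\max}/(6S)$. Let $t_*$ maximize $\varsigma F(t)-\alpha t$ on $[0,3S]$. The inequality in ii) holds by maximality. Also $\varsigma F(t_*)\ge F_{\max}/2>1$ for large $d$, so $d/5<t_*\le3Ad$. □

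### F.3 The Overloaded Instance

Multiplying $K$, $\boldsymbol\zeta$, and the initial error by $R$ multiplies all iterates $\mathbf x$ and all overloads by $R$. We may therefore take $R=1$. Set

$$h=t_*/t_\ell=\Theta(d/\ell),\qquad \Delta=\alpha h=\Omega\Big(\frac{\sqrt n}{\ell\,d^{5/2}}\Big).$$

Then $\sqrt n\,h^2/\Delta=O(d^{9/2}/\ell)$. By taking the constant $C$ in the theorem large, we can make this ratio as small as needed and ensure $10h^2\le1$.

Apply Lemma 3 with $\gamma=10h^2$, $K=\sqrt n$, $\mathbf b=\mathbf 0$, and $\zeta_i=-K$ for $i\ne o$. The threshold $\zeta_o$ is chosen below. Write prices as $\Pi\mathbf 1+\mathbf x$, and start from $\mathbf x(0)=-\varsigma\mathbf 1_{\rm leaf}$. While $\|\bar{\mathbf x}(k)\|_\infty\le K$, the update is

$$\mathbf x(k+1)=(\mathbf I-h^2\mathbf L)\bar{\mathbf x}(k)+\tfrac1{10}[\boldsymbol\zeta-\bar{\mathbf x}(k)]^+. \tag{11}$$

*The linear trajectory.* Without the last term of (11), the iterates are $p_k(h^2\mathbf L)\mathbf x(0)$ and $q_k(h^2\mathbf L)\mathbf x(0)$. The spectrum of $h^2\mathbf L$ lies in $[0,1]$. By Lemma 4, these vectors have Euclidean norm at most $K$, so their entries lie in $[-K,K]$.

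Let $X_k$ and $\bar X_k$ be their root entries. For $k<\ell$, Lemmas 4 and 5 give

$$
\begin{aligned}
X_k-X_\ell&=\varsigma\big(F(ht_\ell)-F(ht_k)\big)+O\big((\ell-k)\sqrt n\,h^2\big)\\
&\ge(\ell-k)\big(\Delta-O(\sqrt n\,h^2)\big),
\end{aligned}
$$

where we used $ht_\ell=t_*$ and $t_\ell-t_k\ge\ell-k$. They also give $|\bar X_k-X_{k+1}|=O(\sqrt n\,h^2)$. For large $C$, we therefore have

$$X_k\ge X_\ell+0.9\Delta\ \ (k<\ell),\qquad|\bar X_k-X_{k+1}|\le0.1\Delta,\qquad40\sqrt n\,h^2\le0.1\Delta. \tag{12}$$

*The threshold.* Choose $\zeta_o=X_\ell+0.8\Delta$. Since $X_0=0$, (12) shows that $-K\le\zeta_o<0$. By (5), $\mathbf g(\Pi\mathbf 1)=\mathbf 0$. Thus $\Pi\mathbf 1$ is optimal, which proves claim i) of the theorem.

By (12), $\bar X_k\ge\zeta_o$ for all $k\le\ell-2$. The last term of (11) is then inactive, and the true iterates follow the linear trajectory up to and including $\bar{\mathbf x}(\ell-1)$. At that point,

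$$0.7\Delta\le\zeta_o-\bar x_o(\ell-1)\le0.9\Delta .$$

The next update differs from the linear one only at the root, where $X_\ell\le x_o(\ell)\le X_\ell+0.09\Delta$. Hence $\|\mathbf x(\ell)\|_\infty\le K$ and $\zeta_o-x_o(\ell)\ge0.7\Delta$.

At both $\bar{\mathbf x}(\ell-1)$ and $\mathbf x(\ell)$, the Laplacian term of (5) at the root has magnitude at most $4\gamma K=40\sqrt n\,h^2\le0.1\Delta$. The root is therefore overloaded by at least $0.6\Delta$ at both prices, which proves claim ii). □

## References

[1] T. Chen, A. G. Marques, and G. B. Giannakis, "DGLB: Distributed stochastic geographical load balancing over cloud networks," *IEEE Trans. Parallel Distrib. Syst.*, vol. 28, no. 7, 2017.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imag. Sci.*, vol. 2, no. 1, 2009.

[3] A. Beck, A. Nedić, A. Ozdaglar, and M. Teboulle, "An $O(1/k)$ gradient method for network resource allocation problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 1, 2014.

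[4] I. Necoara and V. Nedelcu, "Distributed dual gradient methods and error bound conditions," arXiv:1401.4398, 2014.

[5] Y. Nesterov, "How to make the gradients small," *Optima*, no. 88, 2012.

[6] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, vol. 188, 2021.

[7] H. Akbari, P. Berenbrink, R. Elsässer, and D. Kaaser, "Discrete load balancing in heterogeneous networks with a focus on second-order diffusion," arXiv:1412.7018, 2014.

[8] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.*, vol. 199, 2014.

[9] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

[10] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.*, vol. 27, no. 2, 2017.

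[11] J. P. Contreras and R. Cominetti, "Optimal error bounds for non-expansive fixed-point iterations in normed spaces," *Math. Program.*, vol. 199, 2023.

[12] M. Bravo, R. Cominetti, and J. Lee, "Minimax-optimal Halpern iterations for Lipschitz maps," arXiv:2601.15996, 2026.

[13] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," arXiv:1905.09963, 2019.

[14] S. Sachdeva and N. K. Vishnoi, "Faster algorithms via approximation theory," *Found. Trends Theor. Comput. Sci.*, vol. 9, no. 2, 2014.

[15] S. Assadi, A. Bernstein, and Z. Langley, "Improved bounds for distributed load balancing," arXiv:2008.04148, 2020.

[16] A. Bernstein, A. Gupta, and Z. Wang, "Distributed load balancing on unrelated machines," arXiv:2607.10075, 2026.

[17] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, vol. 63, no. 2, 2016.

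[18] D. P. Bertsekas and D. El Baz, "Distributed asynchronous relaxation methods for convex network flow problems," *SIAM J. Control Optim.*, vol. 25, no. 1, 1987.

[19] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," in *Proc. Conf. Learning Theory*, 2020.

[20] J.-L. Lions, Y. Maday, and G. Turinici, "Résolution d'EDP par un schéma en temps pararéel," *C. R. Acad. Sci. Paris Sér. I*, vol. 332, 2001.

[21] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, vol. 17, 2016.

[22] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Univ. Halle, Math.-Nat. Reihe*, vol. 12, 1963.

[23] F. W. J. Olver et al., Eds., *NIST Handbook of Mathematical Functions*. Cambridge Univ. Press, 2010, ch. 10.
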